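\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\Hs}{\mathcal{H}}
\newcommand{\St}{\mathfrak{S}}
\newcommand{\Ham}{\mathsf{H}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\eps}{\varepsilon}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}

\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\begin{document}

\title{Sharper upper bounds for the Holevo quantity\\ via a reference state or a reference ensemble}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Shirokov bounded the Holevo quantity of an ensemble through the mean trace distance $\eps$ from its states to a reference state. We allow the reference to be any ensemble with the same probabilities. For every average state and every $\eps$ we find the largest possible excess of the Holevo quantity over that of the reference. In dimension $d$ this gives the bound $\eps\log(d-1)+h_2(\eps)$ for $\eps\le1-1/d$. Under an energy constraint it gives a bound that needs no assumption on the energy of the reference. Both bounds are optimal already for a single reference state.

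We also lower the remainder term in Shirokov's inequalities with auxiliary ensembles: for all $\eps>0$ in the three upper bounds that use only positive parts, and for $\eps\ge0.93$ in the two-sided inequality. The resulting two-sided remainder is optimal up to an absolute factor, and it cannot be replaced by $h_2(\eps)$ for any $\eps\in(0,1)$.

As an application we obtain the optimal continuity bound for the Holevo capacity in terms of the output dimension.
\end{abstract}

\section{Introduction and preliminaries}

The classical information that a measurement can extract from an ensemble of quantum states is limited by the Holevo quantity \cite{Hol}. For a finite or countable ensemble $\mu=\{p_i,\rho_i\}$ this quantity is
$$
\chi(\mu)=\sum_ip_iH(\rho_i\|\bar\rho),\qquad \bar\rho=\sum_ip_i\rho_i .
$$
Entropies are often harder to estimate than distances, so one looks for bounds on $\chi(\mu)$ in metric terms.

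Audenaert \cite{Aud} bounded $\chi(\mu)$ by the Shannon entropy $S(\{p_i\})$ times the largest trace distance between two states of $\mu$. Shirokov \cite{Sh17} measured distances from an arbitrary reference state $\sigma$. Put
\begin{equation}\label{aux}
\eps_i=\tfrac12\|\rho_i-\sigma\|_1,\quad \eps=\sum_ip_i\eps_i,\quad t_i=\frac{p_i\eps_i}{\eps},\quad \tau_i^\pm=\frac{[\rho_i-\sigma]_\pm}{\eps_i},
\end{equation}
and let $\mu_\pm=\{t_i,\tau^\pm_i\}$, where the indices with $\eps_i=0$ are omitted. The main result of \cite{Sh17}, proved by the Alicki--Fannes--Winter method \cite{Win}, is the inequality
\begin{equation}\label{old-1}
\bigl|\chi(\mu)-\eps\bigl(\chi(\mu_+)-\chi(\mu_-)\bigr)\bigr|\le g(\eps)\doteq(1+\eps)\log(1+\eps)-\eps\log\eps
\end{equation}
together with its three consequences
\begin{equation}\label{old-2}
\chi(\mu)\le\eps\min\Bigl\{\chi(\mu_+),\ S(\{t_i\}),\ H\Bigl(\sum_it_i\tau_i^+\Bigr)\Bigr\}+g(\eps).
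\end{equation}
They give $\chi(\mu)\le\eps\log d+g(\eps)$ in dimension $d$, and they lead to bounds under an energy constraint and to bounds for the Holevo capacity. It is noted in \cite{Sh17} that the remainder in (\ref{old-1}) cannot be smaller than the binary entropy $h_2(\eps)$.

Two special cases have since been improved. For $\sigma=\bar\rho$, Shirokov \cite{Sh25} replaced $g$ by $h_2$ in the upper bounds, using the entropic inequality of \cite{ABD}. For ensembles of $n$ states, the sharp continuity bound for the conditional entropy of Berta, Costa Rico, Kossmann, Lami and Zeiss \cite{BCKLZ} gives $\chi(\mu)\le\eps\log(n-1)+h_2(\eps)$ when $\eps\le1-1/n$. Neither result yields the optimal bound in terms of dimension or energy for a general reference state. The reason is that both terms of $\chi(\mu)=H(\bar\rho)-\sum_ip_iH(\rho_i)$ then differ from $H(\sigma)$, and estimating them separately can double the bound.

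In this paper we find these optimal bounds, in the more general setting where $\sigma$ is replaced by an ensemble $\nu=\{p_i,\sigma_i\}$ with the same probabilities. Proposition \ref{main} gives the maximum of $\chi(\mu)-\chi(\nu)$ for every $\bar\rho$ and $\eps$. In dimension $d$ it implies
$$
|\chi(\mu)-\chi(\nu)|\le\eps\log(d-1)+h_2(\eps)\quad\text{if}\quad \tfrac12\sum_ip_i\|\rho_i-\sigma_i\|_1\le\eps\le1-1/d .
$$
The best earlier bound of this kind known to us is $\eps\log d+g(\eps)$ \cite{CHI,Sh17}. Proposition \ref{energy} is the energy-constrained version. The main tool is Lemma \ref{key}, a triangle-type inequality for the relative entropy.

In Proposition \ref{rem} we return to (\ref{old-1}) and (\ref{old-2}) with an arbitrary reference state. We lower the remainder in all three bounds (\ref{old-2}) for every $\eps>0$, and we determine the best remainder in (\ref{old-1}) up to an absolute factor. In contrast to the case $\sigma=\bar\rho$, this best remainder exceeds $h_2(\eps)$ for all $\eps\in(0,1)$, and it has order $\sqrt{1-\eps}$ near $\eps=1$. We do not find its exact value. Section 3 contains applications to the Holevo capacity.
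\medskip

Throughout, $\Hs$ is a separable Hilbert space and $\St(\Hs)$ is its set of states. Logarithms are natural, $\eta(x)=-x\log x$, and $H(\rho)=\Tr\eta(\rho)$. For nonnegative numbers $x_k$ we put $S(\{x_k\})=\sum_k\eta(x_k)-\eta(\sum_kx_k)$, which is nondecreasing in each $x_k$. For positive operators of any trace we put $H(X\|Y)=\Tr X(\log X-\log Y)$. Standard properties of the relative entropy and of the fidelity $F(X,Y)=\|\sqrt X\sqrt Y\|_1$ can be found in \cite{Book}.

We need two facts about finite-dimensional spaces. The first is Donald's identity: for a positive operator $Y\ne0$,
\begin{equation}\label{don}
\sum_ip_iH(\rho_i\|Y)=\chi(\mu)+H(\bar\rho\|Y)\ge\chi(\mu)-\log\Tr Y .
\end{equation}
The second combines the Gibbs variational principle with the Golden--Thompson inequality: for a state $\rho$ and $X,Y>0$,
\begin{equation}\label{GT}
H(\rho)+\Tr\rho(\log X+\log Y)\le\log\Tr e^{\log X+\log Y}\le\log\Tr XY .
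\end{equation}

Infinite dimensions are handled by truncation. Given an orthonormal system $\{|k\rangle\}_{k\ge1}$, let $P_n$ be the projector onto the span $\Hs_n$ of its vectors with $k\le n$, and consider the channel
$$
\Lambda_n(X)=P_nXP_n+\Tr[(I-P_n)X]\,\proj1 .
$$
By monotonicity of the relative entropy, $\chi(\Lambda_n\mu)\le\chi(\mu)$ for every ensemble. Lower semicontinuity and Fatou's lemma then show that
\begin{equation}\label{trunc}
\lim_{n\to\infty}\chi(\Lambda_n\mu)=\chi(\mu)
\end{equation}
whenever the closed span of the system contains $\supp\bar\rho$.

\section{Bounds for the Holevo quantity}

\subsection{Discrete ensembles}

For ensembles $\mu=\{p_i,\rho_i\}$ and $\nu=\{p_i,\sigma_i\}$ with the same probabilities put
$$
D(\mu|\nu)=\tfrac12\sum_ip_i\|\rho_i-\sigma_i\|_1 .
$$
If $\sigma_i\equiv\sigma$, then $\chi(\nu)=0$ and $D(\mu|\nu)$ is the metric divergence $D(\mu|\sigma)$ of \cite{Sh17}.

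Let $\rho$ be a state with positive eigenvalues $\lambda_1\ge\lambda_2\ge\dots$, and let $\eps\in(0,1]$. We define a probability distribution $\{q_k\}$ as follows. If $\eps\ge1-\lambda_1$, then $q_k=\lambda_k$. Otherwise
\begin{equation}\label{q}
q_1=1-\eps,\qquad q_k=\min\{\lambda_k,\theta\}\quad(k\ge2),
\end{equation}
where $\theta\in(0,\lambda_2)$ is the unique solution of $\sum_{k\ge2}\min\{\lambda_k,\theta\}=\eps$. In both cases we write
$$
\Theta(\rho,\eps)=S(\{q_k\}).
$$

\begin{proposition}\label{main}
Let $\mu=\{p_i,\rho_i\}$ and $\nu=\{p_i,\sigma_i\}$ be ensembles in $\St(\Hs)$ with $D(\mu|\nu)\le\eps$, where $\eps\in(0,1]$, and let $\bar\rho$ be the average state of $\mu$. Then
\begin{equation}\label{main-ineq}
\chi(\mu)\le\chi(\nu)+\Theta(\bar\rho,\eps).
\end{equation}
For every state $\bar\rho$ and every $\eps\in(0,1]$ there is such a pair $\mu,\nu$, with $\chi(\nu)<+\infty$, for which equality holds.
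\end{proposition}

\begin{remark}
The function $\Theta$ is the right-hand side of the classical Fano inequality with a prescribed marginal, due to Erokhin \cite{Er} and to Ho and Verd\'u \cite{HV}. The extremal pair below comes from their extremal distribution. If all the states commute, (\ref{main-ineq}) follows from that inequality by coupling $\rho_i$ with $\sigma_i$. For noncommuting states the coupling is replaced by Lemma \ref{key} below.
\end{remark}

\begin{proof}
Write $\bar\rho=\sum_k\lambda_k\proj k$ with all $\lambda_k>0$. If $\eps\ge1-\lambda_1$, then (\ref{main-ineq}) follows from $\chi(\mu)\le H(\bar\rho)$, and equality holds for $\mu=\{\lambda_k,\proj k\}$ and $\sigma_k\equiv\proj1$. So assume that $\eps<1-\lambda_1$, and put
$$
z_k=\min\{\lambda_k,\theta\}\quad(k\ge1),\qquad c=\frac{\theta}{1-\eps}.
$$
Then $z_1=\theta$, $\ \sum_kz_k=\theta+\eps$ and $0<c<1$.

Build $\Lambda_n$ from the eigenvectors $|k\rangle$ and work in $\Hs_n$. Let $\bar\rho_n=\Lambda_n(\bar\rho)$, $\omega=\Lambda_n(\sum_ip_i\sigma_i)$ and $\omega_c=(1-c)\omega+cI$. Apply Lemma \ref{key} to the states $\Lambda_n(\rho_i)$, $\Lambda_n(\sigma_i)$, $\omega$ and average over $i$. The channel $\Lambda_n$ increases neither $D(\mu|\nu)$ nor $\chi(\nu)$, so (\ref{don}) gives
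\begin{equation}\label{step}
\chi(\Lambda_n\mu)\le\chi(\nu)-\eps\log c-H(\bar\rho_n\|\omega_c).
\end{equation}
The operator $Z=\sum_{k\le n}z_k\proj k$ satisfies
$$
\Tr\omega_cZ\le(1-c)\theta+c(\theta+\eps)=c .
$$
Hence, by (\ref{GT}),
$$
-H(\bar\rho_n\|\omega_c)\le\log c-\Tr\bar\rho_n\log Z\le\log c-\sum_k\lambda_k\log z_k .
$$
The last step holds because $\Lambda_n$ moves weight to $|1\rangle$, where $z_k$ is largest. Now $\lambda_k\neq z_k$ only if $z_k=\theta$, and $\sum_k(\lambda_k-z_k)=1-\eps-\theta$. Therefore
$$
-\sum_k\lambda_k\log z_k=\sum_{k\ge2}\eta(z_k)-(1-\eps)\log\theta .
$$
Substituting into (\ref{step}), we get
$$
\chi(\Lambda_n\mu)\le\chi(\nu)+(1-\eps)\log\frac c\theta+\sum_{k\ge2}\eta(z_k)=\chi(\nu)+\Theta(\bar\rho,\eps),
$$
and (\ref{trunc}) yields (\ref{main-ineq}).

For the equality case, define random variables $U,V$ by
$$
\Pr(V=j)=\frac{\lambda_j-z_j}{1-\eps-\theta},\qquad
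\Pr(U=k\,|\,V=j)=\begin{cases}1-\eps,&k=j,\\ z_k,&k\ne j.\end{cases}
$$
The variable $V$ takes finitely many values $j$, and $z_j=\theta$ for each of them. So every conditional distribution of $U$ is a rearrangement of $\{q_k\}$. Moreover, $\Pr(U=k)=z_k+(1-\eps-\theta)\Pr(V=k)=\lambda_k$. Take
$$
p_k=\lambda_k,\qquad\rho_k=\proj k,\qquad\sigma_k=\sum_j\Pr(V=j\,|\,U=k)\proj j .
$$
Then $D(\mu|\nu)=\Pr(U\ne V)=\eps$ and $\chi(\nu)=I(U\!:\!V)<+\infty$. Finally,
$$
\chi(\mu)=H(U)=I(U\!:\!V)+H(U|V)=\chi(\nu)+\Theta(\bar\rho,\eps).\qedhere
$$
\end{proof}

\begin{lemma}\label{key}
Let $\rho,\sigma,\omega$ be states on a finite-dimensional space, let $c\in(0,1]$ and put $\omega_c=(1-c)\omega+cI$. Then
$$
H(\rho\|\omega_c)\le H(\sigma\|\omega)+\tfrac12\|\rho-\sigma\|_1\log\frac1c .
$$
\end{lemma}

For $\sigma=\omega$ the lemma follows from Audenaert's bound on the skew divergence \cite{Aud}. The idea of mixing a state with the identity and confining a difference of logarithms to a short interval is taken from \cite{BCKLZ}. The additional ingredient here is the operator $X$ below, chosen so that the Golden--Thompson trace equals one.

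\begin{proof}
We may assume that $\omega>0$. Indeed, mixing $\omega$ with the chaotic state with weight $s$ raises $H(\sigma\|\omega)$ by at most $-\log(1-s)$, and the left-hand side is continuous in $s$. Put
$$
\kappa=\Tr\rho\,\omega_c^{-1},\qquad X=(1-c)\rho+c\kappa\,\omega_c,\qquad L=\log X-\log\omega_c .
$$
The positive operator $\omega_c^{-1/2}\rho\,\omega_c^{-1/2}$ has trace $\kappa$, so $\rho\le\kappa\omega_c$. It follows that $\rho\le X$ and $c\kappa\,\omega_c\le X\le\kappa\,\omega_c$. By operator monotonicity of the logarithm, $H(\rho\|\omega_c)\le\Tr\rho L$, and the spectrum of $L$ lies in $[\log(c\kappa),\log\kappa]$. This interval has length $\log(1/c)$, so
$$
H(\rho\|\omega_c)\le\Tr\sigma L+\tfrac12\|\rho-\sigma\|_1\log\frac1c .
$$
Since $\omega$ commutes with $\omega_c$, inequality (\ref{GT}) gives
$$
\Tr\sigma L-H(\sigma\|\omega)=H(\sigma)+\Tr\sigma\bigl(\log X+\log(\omega\omega_c^{-1})\bigr)\le\log\Tr X\omega\omega_c^{-1}.
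$$
It remains to compute
$$
\Tr X\omega\omega_c^{-1}=(1-c)\Tr\rho\,\omega\omega_c^{-1}+c\kappa=\Tr\rho\bigl((1-c)\omega+cI\bigr)\omega_c^{-1}=1.\qedhere
$$
\end{proof}

For $d\ge2$ define the nondecreasing function
$$
f_d(\eps)=\begin{cases}\eps\log(d-1)+h_2(\eps),&\eps\le1-1/d,\\ \log d,&\eps\ge1-1/d.\end{cases}
$$

\begin{corollary}\label{dim}
Let $\mu$ and $\nu$ have the same probabilities, let $D(\mu|\nu)\le\eps$, and let the average state of $\mu$ have rank at most $d$. Then
$$
\chi(\mu)\le\chi(\nu)+f_d(\eps).
$$
In particular, $\chi(\mu)\le f_d(D(\mu|\sigma))$ for every state $\sigma$. For all $d$ and $\eps$ the bound is attained with a single reference state.
\end{corollary}

\begin{proof}
The case $\eps=0$ is trivial. Otherwise $\{q_k\}$ has at most $d$ nonzero entries and $1-q_1\le\eps$, so $S(\{q_k\})\le f_d(1-q_1)\le f_d(\eps)$. For equality let $x=\min\{\eps,1-1/d\}$. Take the states $\proj1,\dots,\proj d$ with probabilities $1-x,\frac x{d-1},\dots,\frac x{d-1}$, and $\sigma=\proj1$.
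\end{proof}

\textbf{The remainder in (\ref{old-1}) and (\ref{old-2}).} We now fix a reference state $\sigma$ and use the notation (\ref{aux}). Put
$$
g_1(\eps)=\eta(\eps)+\log(1+\eps)+\frac{\eps^2}e,\qquad
g_2(\eps)=\min\Bigl\{g(\eps),\ h_2(\eps)+\sqrt{8(1-\eps^2)}\Bigr\}.
$$
Let $g_{\rm opt}(\eps)$ be the supremum of the left-hand side of (\ref{old-1}) over all $\mu$ and $\sigma$ with $D(\mu|\sigma)=\eps$ and $\chi(\mu_+)<+\infty$.

\begin{proposition}\label{rem}
Let $\mu$ be an ensemble in $\St(\Hs)$ and $\sigma$ a state with $\eps=D(\mu|\sigma)>0$. Then
\begin{align}
\chi(\mu)&\le\eps S(\{t_i\})+h_2(\eps),\label{A}\\
\chi(\mu)&\le\eps\chi(\mu_+)+g_1(\eps)\le\eps H\Bigl(\sum_it_i\tau_i^+\Bigr)+g_1(\eps).\label{B}
\end{align}
If $\chi(\mu_+)<+\infty$, then also
\begin{equation}\label{C}
\bigl|\chi(\mu)-\eps\bigl(\chi(\mu_+)-\chi(\mu_-)\bigr)\bigr|\le g_2(\eps).
\end{equation}
Equality in (\ref{A}) is attained for all $\eps$ and $\{t_i\}$. There is no $\eps\in(0,1)$ for which $h_2(\eps)$ can serve as the remainder in (\ref{C}) or in the first inequality of (\ref{B}). For an absolute constant $C$ we have $g_{\rm opt}\le g_2\le Cg_{\rm opt}$ on $(0,1)$.
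\end{proposition}

\begin{remark}
We have $g(\eps)-g_1(\eps)=\eps\log(1+\eps)-\eps^2/e>0$ on $(0,1]$. For small $\eps$, the excess over $h_2(\eps)$ drops from about $\eps^2$ to about $\eps^2/e$. The function $g_2$ is smaller than $g$ for $\eps\ge0.93$, and $g_2(1)=0$ while $g(1)=2\log2$. For smaller $\eps$ we claim no improvement of (\ref{old-1}).
\end{remark}

\begin{proof}
The proofs of (\ref{A}) and (\ref{B}) use only the relations $\rho_i\le\sigma+\eps_i\tau_i^+$, which every channel preserves. By (\ref{trunc}) we may therefore assume that $\dim\Hs<+\infty$. We rely on Lemma \ref{fr} below. For indices with $\eps_i=0$ we use instead the bound $H(\sigma\|\sigma+\beta)\le0$, valid for all $\beta\ge0$.

\emph{Inequality (\ref{A}).} For $\eps=1$ it is the standard bound $\chi(\mu)\le S(\{p_i\})$. Let $\eps<1$, and put $a=1-\eps$ and $a_i=p_i\eps_i$. Consider the state
$$
\omega=a\sigma+\sum_{a_i\le a}a_i\tau_i^++\sum_{a_i>a}a_i\rho_i .
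$$
We claim that $H(\rho_i\|\omega)\le-\eps_i\log a_i-(1-\eps_i)\log a$. If $a_i>a$, this follows from $\omega\ge a_i\rho_i$. If $a_i\le a$, it follows from $\omega\ge a(\sigma+\frac{a_i}a\tau_i^+)$ and Lemma \ref{fr}(ii) with $c=a_i/a$. Averaging over $i$ and using (\ref{don}), we get
$$
\chi(\mu)\le\sum_i\eta(a_i)+\eta(a)=\eps S(\{t_i\})+h_2(\eps).
$$
Equality holds for mutually orthogonal states with probabilities $1-\eps,\eps t_1,\eps t_2,\dots$ when $\sigma$ is the first of them.

\emph{Inequality (\ref{B}).} Let $\beta=\eps\sum_it_i\tau_i^+$. By (\ref{don}) and Lemma \ref{fr}(i),
$$
\chi(\mu)\le\log(1+\eps)+\sum_ip_i\eps_i\Bigl(H(\tau_i^+\|\beta)+\frac\eps e\Bigr)=\eps\chi(\mu_+)+g_1(\eps).
$$
The second inequality in (\ref{B}) is standard.

\emph{Inequality (\ref{C}).} In view of (\ref{old-1}), only the second entry of the minimum needs proof. For positive operators $X,Y$ with traces $x,y$ put
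$$
K(X,Y)=S(\{x,y\})-(x+y)\chi_{X,Y},
$$
where $\chi_{X,Y}$ is the Holevo quantity of the states $X/x$ and $Y/y$ with probabilities proportional to $x$ and $y$. (Put $K=0$ if $xy=0$.) Then $0\le K(X,Y)\le S(\{x,y\})$, and $K$ does not decrease under channels. In finite dimensions $K(X,Y)=\Tr[\eta(X)+\eta(Y)-\eta(X+Y)]$.

Let $A_i=\eps_i\tau_i^+$, $B_i=\eps_i\tau_i^-$, $\bar A=\sum_ip_iA_i$ and $\bar B=\sum_ip_iB_i$. Since $\rho_i+B_i=A_i+\sigma$, expanding the entropies gives
\begin{equation}\label{id}
\chi(\mu)-\eps\bigl(\chi(\mu_+)-\chi(\mu_-)\bigr)=\Gamma+\sum_ip_i\bigl[K(A_i,\sigma)-K(\rho_i,B_i)\bigr],
\end{equation}
where $\Gamma=K(\bar\rho,\bar B)-K(\bar A,\sigma)$. In infinite dimensions we apply $\Lambda_n$ to all the operators and pass to the limit by (\ref{trunc}) and dominated convergence.

The sum in (\ref{id}) is estimated as in \cite{ABD}. Let $P$ be the support projector of $A_i$. Then $\Tr P\sigma=\Tr P\rho_i-\eps_i\le1-\eps_i$, and the measurement $\{P,I-P\}$ shows that
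$$
0\le K(A_i,\sigma)\le S(\{\eps_i,\Tr P\sigma\})\le h_2(\eps_i).
$$
The same bounds hold for $K(\rho_i,B_i)$. By concavity of $h_2$, the sum in (\ref{id}) has modulus at most $h_2(\eps)$.

Next, $A_iB_i=0$ implies $A_i^{1/2}\rho_iA_i^{1/2}\ge A_i^2$, so $F(\rho_i,A_i)\ge\eps_i$. In the same way $F(B_i,\sigma)\ge\eps_i$. Joint concavity of the fidelity gives $F(\bar\rho,\bar A)\ge\eps$ and $F(\bar B,\sigma)\ge\eps$. Lemma \ref{lip} below, with $w=1+\eps$, now yields $|\Gamma|\le\sqrt{8(1-\eps^2)}$. This proves (\ref{C}).

\emph{Lower bounds.} The assertion about $h_2$ follows from Example \ref{ex1} below, since $\chi(\mu_-)\ge0$. In particular $g_{\rm opt}>h_2$ on $(0,1)$. As $g/h_2\to1$ at zero, the ratio $g_2/g_{\rm opt}$ is bounded on every interval $(0,b]$ with $b<1$. Example \ref{ex2} shows that it is also bounded near $\eps=1$.
\end{proof}

\begin{lemma}\label{fr}
Let $\rho,\sigma,\tau$ be states on a finite-dimensional space with $\rho\le\sigma+s\tau$, where $s\in(0,1]$. Let $\beta\ge0$ and $\supp\tau\subseteq\supp\beta$. Then
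\begin{enumerate}
\item[(i)] $H(\rho\|\sigma+\beta)\le s\bigl(H(\tau\|\beta)+e^{-1}\Tr\beta\bigr)$;
\item[(ii)] $H(\rho\|\sigma+\beta)\le s\log(1/c)$ if $\beta\ge cs\tau$ with $c\in(0,1]$.
\end{enumerate}
\end{lemma}

Part (ii) is a version of the skew divergence bound of \cite{Aud}. We derive both parts from Frenkel's integral formula, which was applied to continuity bounds in \cite{BLT}.

\begin{proof}
For positive matrices $X,Y$ with $\supp X\subseteq\supp Y$, Frenkel's formula \cite{Fr} reads, after a change of variable,
$$
H(X\|Y)=\Tr(X-Y)+\int_0^1\Tr[X-uY]_-\frac{du}u+\int_1^\infty\Tr[X-uY]_+\frac{du}u .
$$
Put
$$
R(X\|Y)=\Tr[X-Y]_++\int_1^\infty\Tr[X-uY]_+\frac{du}u
$$
and $m(u)=\Tr X-\Tr[X-uY]_+=u\Tr Y-\Tr[X-uY]_-$. Then
$$
R(X\|Y)-H(X\|Y)=\int_0^1m(u)\frac{du}u-m(1).
$$
The function $m$ is concave and nondecreasing, and $m(0)=0$. Hence $u\,m(1)\le m(u)\le\min\{u\Tr Y,m(1)\}$ on $[0,1]$. Integration gives
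\begin{equation}\label{RH}
0\le R(X\|Y)-H(X\|Y)\le m(1)\log\frac{\Tr Y}{m(1)}\le\frac{\Tr Y}e .
\end{equation}

For $u\ge1$ we have $\rho-u(\sigma+\beta)\le s\tau-u\beta$, and $\Tr[\,\cdot\,]_+$ is monotone. Thus
$$
H(\rho\|\sigma+\beta)\le R(\rho\|\sigma+\beta)\le R(s\tau\|\beta).
$$
Since $s\tau-u\beta\le s(\tau-u\beta)$, the last term is at most $sR(\tau\|\beta)$, and (\ref{RH}) gives (i). Under the hypothesis of (ii), $\Tr[s\tau-u\beta]_+\le s(1-cu)_+$, whence $R(s\tau\|\beta)\le s\log(1/c)$.
\end{proof}

\begin{lemma}\label{lip}
Let $X_0,Y_0,X_1,Y_1$ be positive trace-class operators with $\Tr(X_0+Y_0)=\Tr(X_1+Y_1)=w$. Then
$$
|K(X_0,Y_0)-K(X_1,Y_1)|^2\le8w\bigl(w-F(X_0,X_1)-F(Y_0,Y_1)\bigr).
$$
\end{lemma}

This is a simple variant of the fidelity-based continuity bound for the conditional entropy in \cite{TT}, and the proof follows the same strategy.

\begin{proof}
The channels $\Lambda_n$ do not decrease the fidelity, so by (\ref{trunc}) we may work in finite dimensions. Consider the function $(x,y)\mapsto K(xx^*,yy^*)$ on pairs of square matrices, with the Hilbert--Schmidt norm. Let $x,y$ be invertible, and put $X=xx^*$, $Y=yy^*$, $W=X+Y$. The gradient at $(x,y)$ is
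$$
2\bigl((\log W-\log X)x,\ (\log W-\log Y)y\bigr).
$$
Take spectral decompositions $X=\sum_j\xi_j\proj{u_j}$ and $W=\sum_k\zeta_k\proj{v_k}$. Using $\log^2t\le t+t^{-1}-2$ and $W^{-1}\le X^{-1}$, we obtain
\begin{align*}
\|(\log W-\log X)x\|_2^2&=\sum_{j,k}\xi_j|\langle u_j|v_k\rangle|^2\log^2\frac{\zeta_k}{\xi_j}\\
&\le\Tr W+\Tr X^2W^{-1}-2\Tr X\le\Tr Y .
\end{align*}
By symmetry, the gradient has norm at most $2\sqrt{\Tr W}$. The function is continuous, and a segment starting at an invertible pair contains only finitely many singular pairs. So the function is $2\sqrt w$-Lipschitz on the ball of radius $\sqrt w$. By Uhlmann's theorem there are factorizations $X_j=x_jx_j^*$ and $Y_j=y_jy_j^*$ with
$$
\|x_0-x_1\|_2^2+\|y_0-y_1\|_2^2=2\bigl(w-F(X_0,X_1)-F(Y_0,Y_1)\bigr),
$$
and the claim follows.
\end{proof}

In the two examples we write $e_k=\proj k$.

\begin{example}\label{ex1}
Fix $\eps\in(0,1)$. In $\mathbb C^4$ with basis $|0\rangle,\dots,|3\rangle$, let $\psi$ be the projector onto $(|1\rangle+|3\rangle)/\sqrt2$. For small $w>0$ take the states
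$$
\rho_0=\sigma=(1-w)e_0+we_3,\qquad\rho_1=e_1,\qquad\rho_2=(1-w)e_2+w\psi
$$
with probabilities $1-2x,\,x,\,x$. Then $A_1=e_1$ and $A_2=(1-w)e_2+wQ$, where
$$
Q=[\psi-e_3]_+=\tfrac12\bigl(\psi-e_3+\tfrac1{\sqrt2}(e_1+e_3)\bigr).
$$
The operator $Q$ has rank one, $\Tr Q=1/\sqrt2$ and $\langle3|Q|3\rangle=(\sqrt2-1)/4$. Choose $x=\eps/2+O(w)$ so that $D(\mu|\sigma)=\eps$.

Three eigenvalues of $\bar\rho$ are within $O(w)$ of $1-\eps$, $\eps/2$, $\eps/2$. The fourth is $(1-\frac32x)w+O(w^2)$. Also $\sum_ip_iH(\rho_i)=(1-x)h_2(w)$. Hence
$$
\chi(\mu)=h_2(\eps)+\eps\log2-\tfrac12x\,\eta(w)+O(w).
$$
Similarly, $\bar A=x(A_1+A_2)$ has two eigenvalues $\eps/2+O(w)$ and one eigenvalue $xw\langle3|Q|3\rangle+O(w^2)$. The nonzero eigenvalues of $A_2$ are $1-w$ and $w/\sqrt2$. Hence
$$
\eps\chi(\mu_+)=\eps\log2-\tfrac{\sqrt2+1}4\,x\,\eta(w)+O(w).
$$
Consequently
$$
\chi(\mu)-\eps\chi(\mu_+)=h_2(\eps)+\tfrac{\sqrt2-1}8\,\eps\,w\log\frac1w+O(w),
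$$
which exceeds $h_2(\eps)$ for small $w$.
\end{example}

\begin{example}\label{ex2}
In $\mathbb C^3$ with basis $|0\rangle,|1\rangle,|2\rangle$, let $\psi$ and $\varphi$ be the projectors onto $\sin\alpha|0\rangle+\cos\alpha|1\rangle$ and $(|0\rangle-|1\rangle)/\sqrt2$, where $0<\alpha<\pi/2$. On $\mathbb C^3\otimes\mathbb C^N$ take
$$
\sigma=\tfrac12(e_0+e_2)\otimes\frac IN,\qquad\rho_i=\tfrac12\psi\otimes\frac IN+\tfrac12\varphi\otimes\proj i,\qquad p_i=\frac1N .
$$
Put $T=\psi-e_0-e_2$. Then $[T]_+=\frac12(\psi-e_0+(e_0+e_1)\cos\alpha)$, and the nonzero eigenvalues of $[T]_-$ are $1$ and $\cos\alpha$. The operators $\rho_i-\sigma$ are block diagonal, so $\bar A$ and $\bar B$ are equal to
$$
\tfrac12\bigl((1-1/N)[T]_\pm+[\varphi+T/N]_\pm\bigr)\otimes\frac IN .
$$
The factor $I/N$, common to $\bar\rho,\sigma,\bar A,\bar B$, does not affect $K$. As $N\to\infty$, uniformly in $\alpha$, we get $D(\mu|\sigma)\to\cos^2(\alpha/2)$ and
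$$
\Gamma\to\Gamma_\alpha=\Tr\eta\Bigl(\frac{\psi+\varphi}2\Bigr)-\Tr\eta\Bigl(\frac{[T]_++\varphi}2\Bigr)+\eta\Bigl(\frac{\cos\alpha}2\Bigr)-\eta\Bigl(\frac12\Bigr).
$$
Let $J=|0\rangle\langle1|+|1\rangle\langle0|$. Then $\psi-[T]_+=\frac\alpha2J+O(\alpha^2)$, and $e_1+\varphi$ is invertible on the span of $|0\rangle$ and $|1\rangle$. Therefore
$$
\Gamma_\alpha=-\frac\alpha4\Tr J\log\frac{e_1+\varphi}2+O(\alpha^2)=\frac{\sqrt2\log(1+\sqrt2)}4\,\alpha+O(\alpha^2).
$$
Given $\eps=\cos^2(\alpha/2)$, the intermediate value theorem provides angles $\alpha_N\to\alpha$ for which $D(\mu|\sigma)=\eps$ exactly. So (\ref{id}) gives $g_{\rm opt}(\eps)\ge\Gamma_\alpha-h_2(\eps)$. It follows that
$$
\liminf_{\eps\to1}\frac{g_{\rm opt}(\eps)}{\sqrt{1-\eps}}\ge\frac{\log(1+\sqrt2)}{\sqrt2}>0.62,
$$
whereas $g_2(\eps)/\sqrt{1-\eps}\to4$.
\end{example}

\subsection{Generalized ensembles under an energy constraint}

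A generalized ensemble is a Borel probability measure $\mu$ on $\St(\Hs)$. Its average state is $\bar\rho(\mu)=\int\rho\,\mu(d\rho)$, and $\chi(\mu)=\int H(\rho\|\bar\rho(\mu))\,\mu(d\rho)$. We call $\mu$ and $\nu$ \emph{$\eps$-close} if they are the marginals of a measure $\pi$ on pairs of states with $\frac12\int\|\rho-\sigma\|_1\,d\pi\le\eps$. If $\nu$ is concentrated at one state $\sigma$, this means that
$$
D(\mu|\sigma)=\tfrac12\int\|\rho-\sigma\|_1\,\mu(d\rho)\le\eps .
$$

As in \cite{Sh17}, let the Hamiltonian $\Ham$ be a positive operator with $\Tr e^{-b\Ham}<+\infty$ for some $b>0$. Let $E_1\le E_2\le\dots$ be its eigenvalues. For $E\ge E_1$ define
\begin{equation}\label{G}
G_\Ham(E,\eps)=\sup\Bigl\{S(\{q_k\}):\ q_1\ge1-\eps,\ \sum_kq_kE_k\le E\Bigr\},
\end{equation}
where $\{q_k\}$ runs over probability distributions. This number is finite, since it does not exceed the maximal entropy $F_\Ham(E)$ of states with energy at most $E$.

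\begin{proposition}\label{energy}
Let $\mu$ and $\nu$ be $\eps$-close generalized ensembles, where $\eps\in(0,1]$. Then (\ref{main-ineq}) holds with $\bar\rho=\bar\rho(\mu)$. If $\Tr\Ham\bar\rho(\mu)\le E$, then
\begin{equation}\label{en}
\chi(\mu)\le\chi(\nu)+G_\Ham(E,\eps).
\end{equation}
In particular, $\chi(\mu)\le G_\Ham(E,\eps)$ if $D(\mu|\sigma)\le\eps$ for some state $\sigma$, of finite or infinite energy. Even in this case $G_\Ham(E,\eps)$ cannot be replaced by a smaller number, for any $E$ and $\eps$.
\end{proposition}

\begin{proof}
The proof of Proposition \ref{main} applies with sums over $i$ replaced by integrals with respect to $\pi$. Relation (\ref{trunc}) remains valid, because $\mu$-almost every state is supported in $\supp\bar\rho(\mu)$.

Let $\lambda_1\ge\lambda_2\ge\dots$ be the eigenvalues of $\bar\rho(\mu)$. By Ky Fan's principle, $\sum_k\lambda_kE_k\le\Tr\Ham\bar\rho(\mu)\le E$. The distribution $\{q_k\}$ defining $\Theta(\bar\rho(\mu),\eps)$ arises from $\{\lambda_k\}$ by moving weight to the first position, and $q_1\ge1-\eps$. So it is admissible in (\ref{G}), which proves (\ref{en}).

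Conversely, let $\{q_k\}$ be admissible in (\ref{G}), and let $|k\rangle$ be the eigenvectors of $\Ham$. The ensemble $\{q_k,\proj k\}$ has energy at most $E$ and Holevo quantity $S(\{q_k\})$. Its divergence from $\proj1$ is $1-q_1\le\eps$.
\end{proof}

The supremum (\ref{G}) was evaluated by Becker, Datta, Jabbour and Shirokov \cite[Theorem 2 and formula (30)]{BDJS}. Assume that $\dim\Hs=\infty$, $E_1=0<E$ and $\Tr e^{-b\Ham}<+\infty$ for all $b>0$. Let $1-a_E$ be the largest eigenvalue of the Gibbs state of energy $E$, and let $\Ham_+$ be the Hamiltonian with eigenvalues $E_2,E_3,\dots$ Then
$$
G_\Ham(E,\eps)=\begin{cases}\eps F_{\Ham_+}(E/\eps)+h_2(\eps),&\eps\le a_E,\\ F_\Ham(E),&\eps\ge a_E.\end{cases}
$$
For the number operator, $a_E=E/(E+1)$ and $F_{\Ham_+}(x)=xh_2(1/x)$. This gives the following explicit bound.

\begin{corollary}
Let $\mu$ be a generalized ensemble of states of a one-mode oscillator with mean number of quanta at most $E$. If $D(\mu|\sigma)\le\eps$ for some state $\sigma$, where $0<\eps\le E/(E+1)$, then
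$$
\chi(\mu)\le h_2(\eps)+Eh_2(\eps/E).
$$
This bound is optimal for all such $E$ and $\eps$.
\end{corollary}

For comparison, the bound in \cite[Proposition 2]{Sh17} depends on the energy of $\sigma$, and its tightness was shown for oscillators in the limit of large energy.

\section{Bounds for the Holevo capacity}

\subsection{Channels with finite-dimensional output}

The Holevo capacity $C_\chi(\Phi)$ of a channel $\Phi:A\to B$ is the supremum of $\chi(\{p_i,\Phi(\rho_i)\})$ over input ensembles. For two channels put
$$
\Delta(\Phi,\Psi)=\tfrac12\sup_{\rho\in\St(\Hs_A)}\|\Phi(\rho)-\Psi(\rho)\|_1 .
$$
This distance involves no ancilla, so it is at most $\frac12\|\Phi-\Psi\|_\diamond$.

\begin{proposition}\label{cap}
Let $\Phi,\Psi:A\to B$ be channels and $2\le d=\dim\Hs_B<+\infty$.

(A) If $\Delta(\Phi,\Psi)\le\eps$, then
$$
|C_\chi(\Phi)-C_\chi(\Psi)|\le f_d(\eps).
$$
For all $d$ and $\eps$ there are channels attaining this bound.

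(B) If $\frac12\|\Phi(\rho)-\sigma\|_1\le r\le1-1/d$ for some state $\sigma$ and all inputs $\rho$, then
$$
C_\chi(\Phi)\le r\log d+\eta(1-r).
$$
For every rational $r\in(0,1)$, the term $\eta(1-r)$ is the smallest remainder that does not depend on $d$.
\end{proposition}

\begin{remark}
The Chebyshev radius of the output set never exceeds $1-1/d$, so it can always serve as $r$. Thus (B) replaces the remainder $g(r)$ in \cite[Proposition 3]{Sh17} by $\eta(1-r)\le\min\{r,1/e\}$. For the identity channel, with $r=1-1/d$, (B) is an equality.
\end{remark}

\begin{proof}
(A) Apply Corollary \ref{dim} to the two images of an input ensemble and take the supremum. Then exchange the channels. For equality let $x=\min\{\eps,1-1/d\}$, let $\Phi$ be the identity channel, and let $\Psi(\rho)=(1-p)\rho+pI/d$ with $p=xd/(d-1)$. Then $\Delta(\Phi,\Psi)=x$. The channel $\Psi$ is unital and maps every pure state to a state of entropy $f_d(x)$. Hence $C_\chi(\Psi)=\log d-f_d(\eps)$, while $C_\chi(\Phi)=\log d$.

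(B) Put $c=1/(d(1-r))\le1$ and $\beta=crI$, so that $\Tr(\sigma+\beta)=1/(1-r)$. Every output state $\rho'$ satisfies $[\rho'-\sigma]_+\le rI$, so Lemma \ref{fr}(ii) gives $H(\rho'\|\sigma+\beta)\le r\log(1/c)$. By (\ref{don}),
$$
C_\chi(\Phi)\le r\log\bigl(d(1-r)\bigr)-\log(1-r)=r\log d+\eta(1-r).
$$
Now let $r=k/m$ and $\Hs_B=\mathbb C^m\oplus\mathbb C^N$. Consider the classical-quantum channel with the output states $m^{-1}P\oplus r\proj j$, where $P$ runs over the coordinate projectors of rank $m-k$ and $1\le j\le N$. These states are at distance $r$ from $m^{-1}I\oplus0$. Their uniform ensemble has Holevo quantity $r\log N+\eta(1-r)$. This differs from the bound by $r\log(1+m/N)$, which tends to zero as $N\to\infty$.
\end{proof}

\subsection{Energy-constrained channels}

Let $C_\chi(\Phi,\Ham_A,E)$ be the supremum of the output Holevo quantity over input ensembles whose average state has energy at most $E$. Assume that the output Hamiltonian $\Ham_B$ is positive and that $\Tr e^{-b\Ham_B}<+\infty$ for some $b>0$.

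\begin{proposition}
Let $\Phi,\Psi:A\to B$ be channels with $\Delta(\Phi,\Psi)\le\eps$, where $\eps\in(0,1]$. If $E_*=\sup\{\Tr\Ham_B\Phi(\rho):\Tr\Ham_A\rho\le E\}$ is finite, then
$$
C_\chi(\Phi,\Ham_A,E)\le C_\chi(\Psi,\Ham_A,E)+G_{\Ham_B}(E_*,\eps).
$$
In particular, $C_\chi(\Phi,\Ham_A,E)\le G_{\Ham_B}(E_*,\eps)$ if all outputs of $\Phi$ lie within trace distance $\eps$ of one state.
\end{proposition}

\begin{proof}
The images of an admissible input ensemble under $\Phi$ and $\Psi$ are $\eps$-close, and the first has energy at most $E_*$. Apply (\ref{en}) and take the supremum. For the last assertion take a constant channel $\Psi$.
\end{proof}

\end{document}
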